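# How Much Can Entry-Wise Clipping Help or Hurt Muon?

Claude

*Autonomous unpublished manuscript*

## Abstract

Song et al. [1] proved that Muon with entry-wise pre-clipping reaches an $\varepsilon$-stationary point of an $m\times n$ problem with $O(mn^3vL\Delta\varepsilon^{-4})$ samples under Cauchy-contaminated noise, where $v$ bounds the variance of a clipped entry. They also observed that pre-clipping can be harmful under low-rank noise, and left the reason open. For $m\ge 2n$ and $n$ at least polylogarithmic in $m/\varepsilon$, we show that their bound is tight, even when the batch size and step size are tuned. It remains tight on a low-rank noise that meets all of their assumptions and on which *unclipped* Muon needs only $32nL\Delta\varepsilon^{-2}$ samples. Pre-clipping can therefore raise the complexity exponent from 2 to 4, and this holds for every bounded odd Lipschitz clipping profile. For independent entries with the same law the comparison reverses: we determine the complexity of unclipped Muon and find that hard clipping at their threshold improves it by a factor $\Theta(m/\sqrt n)$. Both effects come from the bulk of the noise spectrum.

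## 1 Introduction

Muon [2] replaces a stochastic gradient matrix by its polar factor. Heavy-tailed noise entries create large singular values that rotate this factor, so it is natural to clip the entries first. Song et al. [1] analyze this *pre-clipping* step for hard clipping and for the smooth shrinkage map $xe^{-|x|/\tau}$, and prove $O(\varepsilon^{-4})$ guarantees for both.

These are upper bounds, and they make no comparison with unclipped Muon. The experiments in [1] point in both directions. Pre-clipping helps under independent contamination, but under low-rank noise it increases the final loss by a factor of up to about 50 [1, App. F.1.1]. We ask:

> *Can the guarantees for pre-clipping be improved, and how do they compare with not clipping at all?*

We show that the guarantees are sharp, and that the law of the noise entries does not decide the comparison. Muon tolerates arbitrarily large noise on half of the spectrum, provided that the noisy directions are random. Independent Cauchy entries inflate the whole spectrum, and clipping reduces it. Low-rank noise leaves much of the spectrum at zero, and an entry-wise nonlinearity fills that part in.

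**Contributions.**

*Bounds through the bulk of the spectrum.* We bound the complexity of Muon from above by the median singular value of the noise, with no moment assumption (Thm. 3.1). We bound it from below, with or without clipping, by the distance from one noise column to a subspace (Thm. 3.3).

*Tightness of pre-clipping.* We match both pre-clipping theorems of [1] in $L$, $\Delta$, $\varepsilon$, both dimensions and the threshold (Thm. 5.1). One convex objective serves for all profiles, batch sizes and step sizes.

*The cost and benefit of clipping.* We give two noises with the same entry law. On one, pre-clipping gains a polynomial factor in the dimension. On the other, it changes $\varepsilon^{-2}$ into $\varepsilon^{-4}$ (Cor. 5.4). The loss also occurs for Gaussian factor noise whose rank is any fixed power of the dimension (Thm. 5.2).

**Organization.** Sec. 2 fixes the setting. Sec. 3 gives the general bounds, Sec. 4 constructs the noises, and Sec. 5 derives the complexities. Related work, limitations and proofs are in the appendix.

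## 2 Preliminaries

**Notation.** Matrices are $m\times n$ with $m\ge n$, and $\sigma_i(M)$ is the $i$-th largest singular value. The operator, Frobenius, nuclear and entry-wise maximum norms are $\|\cdot\|_{\rm op}$, $\|\cdot\|_F$, $\|\cdot\|_*$ and $\|\cdot\|_\infty$. Vectors carry the Euclidean norm. For a compact SVD $M=U\Sigma V^T$, set $\operatorname{msign}(M)=UV^T$. The positive constants $c,C$ may change between lines and are absolute unless stated otherwise.

### 2.1 Clipping Maps and the Update

A *profile* is a nonzero, odd, 1-Lipschitz function $\psi:\mathbb R\to[-1,1]$. At threshold $\tau$ it gives the entry-wise map $\varphi_\tau(x)=\tau\psi(x/\tau)$. Hard clipping $C_\tau$ has profile $x\min\{1,1/|x|\}$, and smooth shrinkage $S_\tau$ has profile $xe^{-|x|}$.

With $G_t=\nabla F(X_t)$ and i.i.d. noise matrices $\Xi_t^{(\ell)}$, the update analyzed in [1] is
$$
X_{t+1}=X_t-\eta_tY_t,\qquad Y_t=\operatorname{msign}\Big(\frac1N\sum_{\ell=1}^N\varphi\big(G_t+\Xi_t^{(\ell)}\big)\Big).\tag{1}
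$$
By *Muon* we mean (1) with $\varphi$ the identity.

A *run* is a choice of $N$, $T$ and deterministic steps $\eta_0,\dots,\eta_{T-1}\ge0$ whose mean is at least a quarter of their maximum. This includes constant steps and linear or cosine decay. Using the criterion of [1], a run *succeeds* if
$$
\frac1T\sum_{t<T}\mathbb E\|G_t\|_*\le\varepsilon .
$$
Its cost is $NT$ samples.

### 2.2 The Known Guarantee

**Assumption 2.1 (Objective).** $\nabla F$ is $L$-Lipschitz in the Frobenius norm, $\|\nabla F\|_\infty\le B$, and $F(X_0)-\inf F\le\Delta$.

**Assumption 2.2 (Entry law).** Each noise entry has law $\nu=(1-\alpha)\mathcal N(0,\sigma^2)+\alpha\,\mathrm{Cauchy}(0,\gamma)$, where $\alpha\in[0,1]$ and $\sigma,\gamma>0$.

Define the thresholds
$$
\tau_C=B+\max\Big\{\sigma\sqrt{2\log(16\sqrt n)},\ \tfrac{16\alpha\gamma\sqrt n}{\pi}\Big\},
$$
$$
\tau_S=\max\Big\{8\sqrt n\big[B+\sqrt{8/\pi}\,(1-\alpha)\sigma\big],\ \tfrac{128\alpha\gamma\sqrt n}{\pi}\log\big(e+\tfrac{128\alpha\sqrt n}{\pi}\big)\Big\}.
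$$
Take $C_\tau$ with $\tau\ge\tau_C$ or $S_\tau$ with $\tau\ge\tau_S$, and let $\eta_t=\sqrt{2\Delta/(nLT)}$. Under the two assumptions, Thms. 5.6 and 5.7 of [1] show that the run succeeds when
$$
T\ge\frac{32nL\Delta}{\varepsilon^2},\qquad N\ge\frac{64mn^2(\sigma^2+2\alpha\gamma\tau)}{\varepsilon^2}.\tag{2}
$$
We have rounded their variance constants upward. As their proof notes, the entries of a noise matrix may be dependent.

## 3 The Bulk of the Noise Spectrum Sets the Speed of Muon

### 3.1 Muon Tolerates Large Singular Values

The first result places no restriction on the upper half of the noise spectrum.

**Theorem 3.1 (Upper bounds without clipping).** Let $n\ge4$. Under Assump. 2.1, run Muon with $N=1$ and $\eta_t=\sqrt{2\Delta/(nLT)}$.

(i) **Low-rank noise.** Suppose that $\mathbb E\operatorname{msign}(\Xi)=0$. Suppose also that $\Pi\Xi=0$ and $\Xi\Pi'=0$ for two independent random orthogonal projections with $\mathbb E\Pi\succeq I/2$ and $\mathbb E\Pi'\succeq I/2$. Then the run succeeds when $T\ge32nL\Delta/\varepsilon^2$.

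(ii) **Median singular value.** Suppose that the law of $\Xi$ is invariant under signed permutations of the rows and of the columns, and that $\mathbb P(\sigma_{\lfloor n/2\rfloor+1}(\Xi)\le s)\ge1/2$. Then the run succeeds when
$$
T\ge C\,\frac{nL\Delta}{\varepsilon^2}\Big(1+\frac{n^2s^2}{\varepsilon^2}\Big).
$$

Part (i) has the same step size and iteration count as (2), but it uses one sample per iteration.

### 3.2 From Column Distances to a Lower Bound

For the converse we measure the bulk by how far one processed noise column lies from a given subspace.

**Definition 3.2 (Spread).** Fix $\varphi$ and $N$, and let $z_j$ be column $j$ of $\frac1N\sum_\ell\varphi(\Xi^{(\ell)})$. The batch is *$(s,\delta)$-spread* if there is a random variable $\omega$ with two properties.

(a) Given $\omega$, the $nN$ columns of $\Xi^{(1)},\dots,\Xi^{(N)}$ are independent and symmetric.

(b) For each $j$, each $u>0$, and each subspace $\mathcal V\subseteq\mathbb R^m$ of dimension at most $n$ that is determined by $\omega$ and the columns with index other than $j$,
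$$
\mathbb E\min\{1,\ u/\operatorname{dist}(z_j,\mathcal V)\}\le u/s+\delta .
$$

The inequality in (b) holds whenever $\mathbb P(\operatorname{dist}(z_j,\mathcal V)<s)\le\delta$.

The hard objective is a spectral Huber function. Let $\beta=200\varepsilon/n$, let $Q$ have orthonormal columns, and set
$$
F(X)=\max_{\|W\|_{\rm op}\le\beta}\Big\{\langle W,X\rangle-\frac{\|W\|_F^2}{2L}\Big\},\qquad X_0=\frac{\Delta}{n\beta}\,Q.\tag{3}
$$

**Theorem 3.3 (General lower bound).** Let $\varphi$ be odd and 1-Lipschitz, and let the batch be $(s,\delta)$-spread with $\delta\le1/8$. Suppose that $\varepsilon\le c\min\{nB,\sqrt{nL\Delta},ns\sqrt N\}$. Then (3) is convex and satisfies Assump. 2.1, and every run that succeeds on it has
$$
T\ge c\,\frac{nL\Delta}{\varepsilon^2}\min\Big\{\frac{n^2s^2}{\varepsilon^2},\ \frac1{\delta^2}\Big\}.
$$

## 4 Entry-Wise Clipping Can Fill In a Low-Rank Spectrum

In Secs. 4 and 5 we assume $m\ge2n$ and $n\ge16$, except in Rem. 5.5.

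Let $\nu_2$ be the law on $\mathbb R^2$ that mixes $\mathcal N(0,\sigma^2I_2)$, with weight $1-\alpha$, and the density $\frac{\gamma}{2\pi}(\gamma^2+\|x\|^2)^{-3/2}$, with weight $\alpha$. Its projection on any unit vector has law $\nu$. Put $a_i=(\cos\frac{i\pi}8,\sin\frac{i\pi}8)$ for $i=1,\dots,8$.

**Definition 4.1 (Three noises).** In the products below, the random factors are independent.

- *Independent noise* has i.i.d. entries with law $\nu$.
- *Low-rank noise* is $\Xi=SAZ$, where $S$ is a uniform signed permutation matrix. With $p=\lfloor n/4\rfloor$, the rows of $A\in\mathbb R^{m\times2p}$ are the $8p$ vectors $e_b\otimes a_i$, for $b\le p$ and $i\le 8$. Each is repeated $\lfloor m/(8p)\rfloor$ or $\lceil m/(8p)\rceil$ times. Each column of $Z\in\mathbb R^{2p\times n}$ consists of $p$ planar blocks, and all blocks are i.i.d. with law $\nu_2$.
- *Gaussian factor noise* of rank $r\le n/2$ is $\Xi=\sigma AZ$. Here the rows of $A\in\mathbb R^{m\times r}$ are i.i.d. uniform unit vectors, and $Z\in\mathbb R^{r\times n}$ is standard Gaussian.

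All three satisfy Assump. 2.2, the last with $\alpha=0$. For the first two we take $\alpha>0$. The last two have rank at most $n/2$, yet after clipping they are spread.

**Proposition 4.2 (Spread of the three noises).** The following hold for every batch size $N$.

(i) For any profile and any $\tau\ge\gamma$, independent noise and low-rank noise are both $(s,\delta)$-spread with
$$
s=c\sqrt{m\alpha\gamma\tau/N},\qquad\delta=Ce^{-cn\alpha\gamma/\tau}.
$$
The constants depend only on $\psi$.

(ii) For independent noise and $\varphi\in\{C_\tau,S_\tau\}$, one may replace $\tau$ in both formulas by any $\tau'$ with $6\max\{\sigma,\gamma\}\le\tau'\le\tau$.

(iii) For any profile and any $\theta>0$, Gaussian factor noise of rank $r\ge m^\theta$ is $(c\sigma\sqrt{m/N},\,Ce^{-cr^{1/4}})$-spread. The constants depend only on $\psi$, $\tau/\sigma$ and $\theta$.

(iv) Without clipping, independent noise is $(c\gamma_0m,\,0)$-spread, where $\gamma_0=\frac12\min\{\alpha\gamma,\sqrt\alpha\,\sigma\}$.

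To see why (i) holds, consider the eight values produced by one planar block. They lie in a fixed plane of $\mathbb R^8$. With probability of order $\alpha\gamma/\tau$ the block has size comparable to $\tau$, and clipping then moves it a distance of order $\tau$ out of the plane. Directions that had no noise acquire variance of order $\alpha\gamma\tau$, which is the variance in (2).

**Remark 4.3 (Low-rank noise is localized).** Song et al. identify noise suited to entry-wise treatment through the ratio $R(\Xi)=\max_{ij}|u_i\Xi_{ij}v_j|^2/|u^T\Xi v|^2$. For flat $u,v$ it has order 1 for a single spike and order $\log(mn)/(mn)$ for Gaussian noise [1, Tab. 1].

Fix $\alpha,\sigma,\gamma$ and $m/n$, and let all $|u_iv_j|$ be equal. Given $S$ and the mixture labels, a signed sum of the entries of low-rank noise is a Gaussian of scale $O(n)$ plus a Cauchy variable of scale $O(n^2)$. The largest entry dominates $pn$ independent draws from $\nu$, whose maximum has order $n^2$. Hence $R(\Xi)=\Omega(1)$ with probability at least $0.9$. The noise on which clipping will prove harmful thus passes the localization test.

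## 5 Complexity Analysis

### 5.1 Lower Bounds for Pre-Clipping

**Theorem 5.1 (Cauchy-contaminated noise).** For every profile there is $c=c(\psi)>0$ with the following property. Let
$$
\gamma\le\tau\le c\alpha\gamma n,\qquad\varepsilon\le c\min\{nB,\ \sqrt{nL\Delta},\ n\sqrt{m\alpha\gamma\tau}\}.
$$
Under either independent or low-rank noise, every run with $\varphi=\varphi_\tau$ that succeeds on (3) has
$$
NT\ge c\,\frac{nL\Delta}{\varepsilon^2}\min\Big\{\frac{mn^2\alpha\gamma\tau}{\varepsilon^2},\ e^{cn\alpha\gamma/\tau}\Big\}.
$$

When $\alpha\gamma\tau\ge\sigma^2$, the first branch is the product of the two requirements in (2), up to a constant.

**Theorem 5.2 (Gaussian factor noise).** Fix $\psi$, $\tau/\sigma$ and $\theta>0$, and let $c,C$ depend on them. Suppose that $m\ge C$, $m^\theta\le r\le n/2$ and $\varepsilon\le c\min\{nB,\sqrt{nL\Delta},n\sigma\sqrt m\}$. Under Gaussian factor noise of rank $r$, every run with $\varphi=\varphi_\tau$ that succeeds on (3) has
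$$
NT\ge c\,\frac{nL\Delta}{\varepsilon^2}\min\Big\{\frac{mn^2\sigma^2}{\varepsilon^2},\ e^{cr^{1/4}}\Big\}.
$$

### 5.2 Comparison with Unclipped Muon

**Theorem 5.3 (Unclipped Muon).** Let Assump. 2.1 hold. The upper bounds below use $N=1$ and the step size of Thm. 3.1.

(i) Under low-rank noise or Gaussian factor noise, Muon succeeds when $T\ge32nL\Delta/\varepsilon^2$.

(ii) Under independent noise, Muon succeeds when
$$
T\ge C\,\frac{nL\Delta}{\varepsilon^2}\Big(1+\frac{n^2(m\sigma^2+m^2\alpha^2\gamma^2)}{\varepsilon^2}\Big).
$$
Conversely, let $\varepsilon\le c\min\{nB,\sqrt{nL\Delta},mn\gamma_0\}$. For every batch size, success on (3) requires $T\ge c\,m^2n^3\gamma_0^2L\Delta/\varepsilon^4$.

The *complexity* of a method is the least cost of a run that succeeds on every objective satisfying Assump. 2.1.

**Corollary 5.4 (Same entry law, opposite outcomes).** Fix $\alpha,\sigma,\gamma,B>0$, on which the implied constants may depend. Let $n$ be sufficiently large, $\varepsilon\le\min\{1,\sqrt{L\Delta}\}$ and $n\ge\log^3(m/\varepsilon)$. The complexities are as follows.

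| Method | Independent noise | Low-rank noise |
|---|---|---|
| Muon | $\Theta(m^2n^3\,L\Delta\varepsilon^{-4})$ | $O(n\,L\Delta\varepsilon^{-2})$ |
| Hard clipping at $\tau_C$ | $\Theta(mn^{7/2}\,L\Delta\varepsilon^{-4})$ | $\Theta(mn^{7/2}\,L\Delta\varepsilon^{-4})$ |
| Smooth shrinkage at $\tau_S$ | $\Theta(mn^{7/2}\log n\ L\Delta\varepsilon^{-4})$ | $\Theta(mn^{7/2}\log n\ L\Delta\varepsilon^{-4})$ |

Under independent noise, the lower bounds in the last two rows also hold for every larger threshold.

**Clipping can change the exponent.** No threshold permitted by [1] improves the order of their worst-case bounds. At $\tau_C$, hard clipping alters an $O(n^{-1/2})$ fraction of the entries on average. This gains a factor $\Theta(m/\sqrt n)$ under independent noise and loses a factor $\Omega(mn^{5/2}/\varepsilon^2)$ under low-rank noise. The loss occurs at thresholds where [1] proves that the clipping bias is harmless. Its cause is the new noise in directions that Muon would otherwise observe exactly.

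**Remark 5.5 (Square matrices).** The low-rank column of the table extends to all $m\ge n$ with $n$ even. One takes the noise $(\Xi',\Xi')$, where $\Xi'$ is low-rank noise of size $m\times n/2$. See App. E.

# Appendix

## A Related Work

**Clipping and spectral methods.** Jiang et al. [3] show that spectral clipping preserves the signal under low-rank spikes $\lambda UV^T$ with independent, centered factors of bounded anisotropy. They obtain an $O(\varepsilon^{-4})$ rate in the Frobenius norm. Thm. 3.1(i) builds on their observation that the signal survives away from the spike, and gives Muon an $O(\varepsilon^{-2})$ rate under their noise assumptions. Smirnova and Kravatskiy [4] show that an entry-wise sign before orthogonalization can produce ascent. Gaponov et al. [5] study the bias of norm clipping before Muon. Our lower bounds apply even where the bias is controlled and the method converges.

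**Lower bounds.** The oracle bounds of [6, 7, 8] cover broad classes of algorithms, using noise designed subject to a moment bound. Tao et al. [9] obtain tight bounds for Muon with momentum and the best iterate under a covariance bound. None of these prescribes the additive entry law of Assump. 2.2. Moreover, no bound valid for all algorithms could give Thm. 5.1 for low-rank noise, since Muon itself is faster. Playing small steps against large steps is a standard device in lower bounds for SGD [10].

**Symmetric noise and techniques.** Small-batch convergence of signSGD under symmetric unimodal noise [11] is a scalar precursor of Thm. 3.1(ii). Xie [12] shows that under dominant Gaussian noise the mean Muon update becomes a scaled gradient step. Lem. C.2 is a non-Gaussian upper bound on that response. We borrow the use of concentration for distances to subspaces from [13], the linear independence of ridge functions from the classical theory in [14], and the Hermite argument for covariance matrices from work such as [15].

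## B Limitations

The results concern update (1) and the averaged criterion of [1]. They do not cover momentum, approximate orthogonalization, empirical-quantile thresholds, rapidly decaying steps or post-clipping. The $\varepsilon^{-4}$ bounds for clipping stop at the very small accuracies where the exponential branch takes over. The lower bounds for independent noise require $m\ge2n$. The low-rank experiment in [1] uses small square matrices and quantile thresholds, so our theorems supply a mechanism for its outcome but do not predict its numbers.

## C Proofs for Section 3

### C.1 Proof of Thm. 3.1

Write $\eta$ for the constant step. Summing the smoothness inequality and using $\|Y_t\|_F^2\le n$ gives
$$
\frac1T\sum_{t<T}\mathbb E\langle G_t,Y_t\rangle\le\frac{\Delta}{\eta T}+\frac{nL\eta}2=\sqrt{\frac{2nL\Delta}T}.\tag{4}
$$
For fixed $G$ and $Y=\operatorname{msign}(G+\Xi)$,
$$
\langle G,Y\rangle=\|G+\Xi\|_*-\langle\Xi,Y\rangle\ge\|G+\Xi\|_*-\|\Xi\|_*.\tag{5}
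$$
The right side is at most $\|G\|_*$ in absolute value, so no moment of $\Xi$ is needed.

**Part (i).** The matrices $W=\operatorname{msign}(\Xi)$ and $W'=\operatorname{msign}(\Pi G\Pi')$ have orthogonal column spaces and orthogonal row spaces. Hence $\|W+W'\|_{\rm op}\le1$, and
$$
\|G+\Xi\|_*\ge\langle G+\Xi,W+W'\rangle=\|\Xi\|_*+\langle G,W\rangle+\|\Pi G\Pi'\|_*.
$$
Since $\mathbb EW=0$, (5), Jensen's inequality and independence give
$$
\mathbb E\langle G,Y\rangle\ge\|(\mathbb E\Pi)\,G\,(\mathbb E\Pi')\|_*\ge\tfrac14\|G\|_*.
$$
Substituting this into (4) proves the claim.

**Part (ii).** Define
$$
D(\Xi,G)=\tfrac12\big(\|\Xi+G\|_*+\|\Xi-G\|_*\big)-\|\Xi\|_*\ge0 .
$$
Let $H=S_1GS_2$ for independent uniform signed permutations $S_1,S_2$, and let $H'=\operatorname{msign}(H)$. The invariance of $\Xi$ includes symmetry, so (5) gives
$$
\mathbb E\langle G,Y\rangle\ge\mathbb ED(\Xi,G)=\mathbb ED(\Xi,H).
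$$
The expectation $\mathbb E[H_{ij}H'_{i'j'}]$ equals $\|G\|_*/(mn)$ if $(i,j)=(i',j')$, and is zero otherwise. Every fixed linear map $\mathcal L$ on matrices therefore satisfies
$$
\mathbb E\langle H,\mathcal L(H')\rangle=\frac{\operatorname{tr}\mathcal L}{mn}\|G\|_*.\tag{6}
$$

Put $k=\lfloor n/2\rfloor$ and fix $\Xi$ with $\sigma_{k+1}(\Xi)\le s$. Take an SVD $\Xi=U\Sigma V^T$ with $n$ columns in $U$ and $V$, keeping zero singular values. Set
$$
W=UV^T,\qquad\Pi=I-\sum_{i\le k}u_iu_i^T,\qquad K=\Pi(H'W^T-WH'^T)\Pi .
$$
Then $K$ is antisymmetric, $\|K\|_{\rm op}\le2$ and $\|K\|_F^2\le4n$.

For $0<\kappa\le1/2$, let $O=(I-\kappa^2K^TK)^{1/2}$. It commutes with $K$, so $O\pm\kappa K$ are orthogonal. Testing $\Xi\pm H$ against $(O\pm\kappa K)W$ yields
$$
D(\Xi,H)\ge\kappa\langle H,KW\rangle-\operatorname{tr}\big((I-O)U\Sigma U^T\big)\ge\kappa\langle H,KW\rangle-4\kappa^2ns .
$$
The last step uses $I-O\preceq\kappa^2K^TK$, $K=K\Pi$ and $\Pi U\Sigma U^T\Pi\preceq sI$.

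In the singular bases of $\Xi$, entry $(i,j)$ of $KW$ is $H'_{ij}-H'_{ji}\mathbf 1\{i\le n\}$ when $i,j>k$, and zero otherwise. So $H'\mapsto KW$ has trace $(n-k)(m-k-1)\ge mn/8$. Apply (6) on the event $\sigma_{k+1}(\Xi)\le s$, and use $D\ge0$ everywhere, to obtain
$$
\mathbb E\langle G,Y\rangle\ge\tfrac12\max\big\{0,\ \tfrac\kappa8\|G\|_*-4\kappa^2ns\big\}.
$$
By (4),
$$
\frac1T\sum_{t<T}\mathbb E\|G_t\|_*\le32\kappa ns+\frac{16}\kappa\sqrt{\frac{2nL\Delta}T}.
$$
Taking $\kappa=\min\{1/2,\varepsilon/(64ns)\}$ finishes the proof. ∎

### C.2 The Mean Update Is Small and Its Rank Is Large

**Lemma C.1 (Perturbing one column).** Suppose that column $j$ of $M$ has distance $d>0$ from the span of the other columns. For every $h\in\mathbb R^m$,
$$
\big\|\big(\operatorname{msign}(M+he_j^T)-\operatorname{msign}(M)\big)e_j\big\|\le2\|h\|/d .
$$

*Proof.* The function $f(w)=\|M+we_j^T\|_*$ is convex. The vectors $y=\operatorname{msign}(M)e_j$ and $y'=\operatorname{msign}(M+he_j^T)e_j$ are subgradients of $f$ at $0$ and at $h$.

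Let $a$ be the component of column $j$ orthogonal to the other columns, divided by $d^2$. Then $M^Ta=e_j$ and $\|a\|=1/d$. With the compact SVD $M=\sum_i\sigma_iu_iv_i^T$, we get
$$
y=\sum_i\sigma_i\langle a,u_i\rangle u_i,\qquad M+we_j^T=\sum_i\sigma_i\big(u_i+\langle a,u_i\rangle w\big)v_i^T .
$$
The triangle inequality, $\sqrt{1+x}\le1+x/2$ and $\|y\|\le1$ give
$$
f(w)\le f(0)+\langle y,w\rangle+\tfrac12\langle a,y\rangle\|w\|^2\le f(0)+\langle y,w\rangle+\frac{\|w\|^2}{2d}.
$$
The two subgradient inequalities give $f(w)\ge f(0)+\langle y,h\rangle+\langle y',w-h\rangle$. Comparing the bounds at $w=d(y'-y)$ yields $\frac d2\|y'-y\|^2\le\langle y'-y,h\rangle$, and the claim follows. ∎

**Lemma C.2 (Drift and rank).** Let $\varphi$ be odd and 1-Lipschitz, and let the batch be $(s,\delta)$-spread with $\delta\le1/8$. Suppose that $\|G\|_{\rm op}\le\beta\le s\sqrt N/16$. Then the direction $Y$ in (1) at gradient $G$ satisfies
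$$
\|\mathbb EY\|_F\le\mu\sqrt n,\qquad\mathbb E\operatorname{rank}Y\ge n/2,\qquad\text{where }\mu=2(\beta/s+\delta).
$$

*Proof.* Fix $j$ and let $M'=\frac1N\sum_\ell\varphi(G+\Xi^{(\ell)})$. Obtain $M$ from $M'$ by replacing column $j$ with $z_j$. Then $M'=M+he_j^T$, where $h$ is an average of $N$ vectors that are independent given $\omega$ and have norm at most $\|Ge_j\|\le\beta$. Let $\mathcal V$ be the span of the other columns of $M'$.

Negating $z_j$ negates column $j$ of $\operatorname{msign}(M)$. Given $\omega$ and the other columns, $z_j$ is symmetric, so $\mathbb E\operatorname{msign}(M)e_j=0$. Columns of a matrix sign have norm at most 1, so Lem. C.1 gives
$$
\|\mathbb EYe_j\|\le2\,\mathbb E\min\{1,\ \beta/\operatorname{dist}(z_j,\mathcal V)\}\le\mu .
$$

For the rank, let $\bar h=\mathbb E[h\mid\omega]$, so that $\mathbb E\|h-\bar h\|^2\le\beta^2/N$. If $z_j+h\in\mathcal V$, then $\operatorname{dist}(z_j,\mathcal V+\mathbb R\bar h)\le\|h-\bar h\|$. Put $u=2\beta/\sqrt N$. Chebyshev's inequality and the spread property give
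$$
\mathbb P(\|h-\bar h\|>u)\le\tfrac14,\qquad\mathbb P\big(\operatorname{dist}(z_j,\mathcal V+\mathbb R\bar h)\le u\big)\le\tfrac us+\delta\le\tfrac14 .
$$
Thus each column of $M'$ lies outside the span of the others with probability at least $1/2$. The rank is at least the number of such columns. ∎

### C.3 Proof of Thm. 3.3

Choose $c$ small enough that $\beta\le B$, $\beta\le s\sqrt N/16$ and $L\Delta\ge4096n\beta^2$.

**The objective.** The function (3) is convex. Its gradient is the Frobenius projection of $LX$ onto the operator-norm ball of radius $\beta$, which truncates the singular values of $LX$ at $\beta$. The gradient is therefore $L$-Lipschitz, and its entries are at most $\beta$ in magnitude. Also $F\ge0$, $F(0)=0$, and $F$ is $\beta$-Lipschitz in the nuclear norm. Hence $F(X_0)\le\Delta$. So Assump. 2.1 holds, and Lem. C.2 applies at every iterate, conditionally on the past.

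All singular values of $X_0$ equal $R=\Delta/(n\beta)\ge4096\beta/L$. Let $J_t$ count the singular values of $X_t$ that exceed $\beta/L$. Since $\|G_t\|_*\ge\beta J_t$, success implies
$$
\sum_{t<T}\mathbb EJ_t\le nT/200.\tag{7}
$$
As $J_0=n$, this forces $T\ge200$.

**Displacement.** Put $\eta=\max_t\eta_t$ and $\rho=\mu T+\sqrt T$. Split each $Y_t$ into its conditional mean and a martingale difference. The means move the iterate by at most $\eta T\mu\sqrt n$ in Frobenius norm. The martingale part has second moment at most $\eta^2nT$. Therefore
$$
\mathbb E\|X_t-X_0\|_*\le n\eta\rho\qquad\text{for all }t\le T.\tag{8}
$$

**The steps cannot be too small.** By (7), some $t<T$ has $\mathbb EJ_t\le n/2$. Mirsky's inequality gives
$$
\|X_t-X_0\|_*\ge\sum_i|\sigma_i(X_t)-R|\ge(n-J_t)R/2 .
$$
With (8), this yields
$$
\eta\rho\ge R/4.\tag{9}
$$

**The steps cannot be too large.** A convex function with $L$-Lipschitz gradient satisfies
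$$
F(X_{t+1})-F(X_t)+\eta_t\langle G_t,Y_t\rangle\ge\frac1{2L}\|G_{t+1}-G_t\|_F^2.\tag{10}
$$
The matrix $G_t-LX_t$ has rank $J_t$. So $G_{t+1}-G_t$ differs from $-L\eta_tY_t$ by a matrix of rank at most $J_t+J_{t+1}$. All nonzero singular values of $Y_t$ equal 1, so the Eckart–Young theorem gives
$$
\|G_{t+1}-G_t\|_F^2\ge L^2\eta_t^2\,(\operatorname{rank}Y_t-J_t-J_{t+1}).
$$
The condition on the steps implies $\sum_t\eta_t^2\ge T\eta^2/16$. By (7) and $J_T\le n\le nT/200$, we have $\sum_{t<T}\mathbb E(J_t+J_{t+1})\le3nT/200$. The expected sum of the right sides of (10) is thus at least
$$
\frac L2\,nT\eta^2\Big(\frac1{32}-\frac3{200}\Big)\ge\frac{LnT\eta^2}{128}.
$$
On the left, (8) gives $\mathbb EF(X_T)-F(X_0)\le\beta n\eta\rho$. Lem. C.2 gives $\sum_t\eta_t\mathbb E\langle G_t,Y_t\rangle\le\beta n\eta\mu T\le\beta n\eta\rho$. Hence
$$
\eta\le256\beta\rho/(LT).\tag{11}
$$

**Conclusion.** Combining (9), (11) and $\rho^2\le2T(\mu^2T+1)$ gives
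$$
\mu^2T+1\ge\frac{LR}{2048\beta}=\frac{L\Delta}{2048n\beta^2}.
$$
The right side is at least 2, so $T\ge L\Delta/(4096n\beta^2\mu^2)$. Substitute $\beta=200\varepsilon/n$ and $\mu\le4\max\{\beta/s,\delta\}$. ∎

## D Proofs for Section 4

### D.1 Concentration and Covariance

We use two published inequalities for a 1-Lipschitz function $f$ on Euclidean space.

- **Talagrand's inequality** (see [16]). If $f$ is convex and its argument consists of independent blocks of norm at most $b$, then $\mathbb P(|f-\operatorname{Med}f|\ge x)\le4e^{-x^2/(16b^2)}$.
- **Gaussian concentration.** If the argument is standard Gaussian, then $\mathbb P(|f-\operatorname{Med}f|\ge x)\le2e^{-x^2/2}$.

**Lemma D.1.** Suppose that $f\ge0$, $\mathbb Ef^2\ge a^2$, and $\mathbb P(|f-\operatorname{Med}f|\ge x)\le4e^{-x^2/K^2}$ for all $x>0$. Then $\mathbb P(f\le a/2)\le e^{4-a^2/(16K^2)}$.

*Proof.* The claim is trivial for $a<8K$. Integrating the tail gives $\mathbb E(f-\operatorname{Med}f)^2\le4K^2$. For $a\ge8K$ it follows that $\operatorname{Med}f\ge a-2K\ge3a/4$. Apply the tail bound at $x=a/4$. ∎

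**Lemma D.2 (A clipped block has full covariance).** For each profile there is $\lambda>0$ such that, for $\zeta\sim\nu_2$ and all $\tau\ge\gamma$, the centered vector $x=(\varphi_\tau(\langle a_i,\zeta\rangle))_{i\le8}$ satisfies $\mathbb Exx^T\succeq\lambda\alpha\gamma\tau I_8$.

*Proof.* Let $q(y)=\frac1{2\pi}(1+\|y\|^2)^{-3/2}$. Since $\gamma/\tau\le1$, the density of $\zeta/\tau$ is at least $(\alpha\gamma/\tau)q$. Hence $\mathbb Exx^T\succeq\alpha\gamma\tau\,\Gamma$, where $\Gamma$ is the Gram matrix of the functions $\psi(\langle a_i,\cdot\rangle)$ in $L^2(q)$. It depends only on $\psi$, and we show that it is nonsingular.

Otherwise, by continuity, $\sum_iw_i\psi(\langle a_i,y\rangle)=0$ for all $y$, with some $w_k\ne0$. Fix $u\in\mathbb R$. For each $i\ne k$, choose $h_i\perp a_i$ with $\langle a_k,h_i\rangle=u$. Taking finite differences along all seven $h_i$ removes every term except the $k$-th. So the seventh difference of $\psi$ with step $u$ vanishes identically.

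The sequence $\psi(ju)$, $j\in\mathbb Z$, is then a bounded polynomial in $j$, hence constant. Thus $\psi(u)=\psi(0)=0$. As $u$ was arbitrary, this contradicts $\psi\not\equiv0$. ∎

### D.2 Proof of Prop. 4.2

Let $\omega$ be trivial for independent noise, the list of matrices $S$ for low-rank noise, and the list of matrices $A$ for Gaussian factor noise. Property (a) of Def. 3.2 holds in each case.

Fix $j$, and condition on $\omega$ and the other columns. The projection $P$ onto $\mathcal V^\perp$ is then fixed and has rank at least $m-n\ge m/2$. Write $\xi^{(\ell)}$ for column $j$ of $\Xi^{(\ell)}$, and put
$$
f=\sqrt N\operatorname{dist}(z_j,\mathcal V)=N^{-1/2}\Big\|P\sum_\ell\varphi(\xi^{(\ell)})\Big\|.
$$

**Part (i).** For low-rank noise, oddness gives $\varphi_\tau(\xi^{(\ell)})=R_\ell x_\ell$. Here $x_\ell\in\mathbb R^{8p}$ consists of $p$ independent copies of the vector in Lem. D.2, and the fixed matrix $R_\ell$ has a single nonzero entry, equal to $\pm1$, in each row.

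The columns of $R_\ell$ are orthogonal, with squared norms between $m/(4n)$ and $2m/n$. Since $8p-n\ge n-6\ge n/2$,
$$
\operatorname{tr}(PR_\ell R_\ell^T)\ge\frac m{4n}(8p-n)\ge\frac m8 .
$$
The $x_\ell$ are independent and centered, so Lem. D.2 gives $\mathbb Ef^2\ge\lambda\alpha\gamma\tau m/8$.

As a function of $(x_\ell)_\ell$, $f$ is convex and $\sqrt{2m/n}$-Lipschitz. Each block has norm at most $\sqrt8\,\tau$. By Talagrand's inequality, Lem. D.1 applies with $a^2=\lambda\alpha\gamma\tau m/8$ and $K^2=256\tau^2m/n$. This gives the stated $s$ and $\delta$.

For independent noise, take $R_\ell=I_m$ and scalar blocks. Each has variance at least $\lambda\alpha\gamma\tau$, by a diagonal entry of Lem. D.2. The same $a$ and $K$ apply.

**Part (ii).** Call $(\ell,i)$ *large* if $|\xi_i^{(\ell)}|>\tau'$. Each pair is large independently with probability at most $1/8$. By Hoeffding's inequality, more than $Nm/4$ pairs are large with probability at most $e^{-m/32}$.

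Otherwise, condition on the set of large pairs and their values. The remaining entries are independent and symmetric. Both maps satisfy $|x|/e\le|\varphi(x)|\le|x|$ for $|x|\le\tau'$. So each remaining clipped entry is bounded by $\tau'$ and has variance at least
$$
e^{-2}\alpha\int_{-\tau'}^{\tau'}\frac{\gamma x^2}{2\pi\tau'^2}\,dx=c\alpha\gamma\tau'.
$$
The sum of $P_{ii}$ over the remaining pairs is at least $Nm/2-Nm/4$. The large entries contribute a fixed shift, which cannot decrease the second moment. Hence $\mathbb Ef^2\ge c\alpha\gamma\tau'm$. Talagrand's inequality and Lem. D.1, with $K=4\tau'$, finish the proof. The term $e^{-m/32}$ is absorbed into $\delta$ because $\alpha\gamma\le\tau'$.

**Part (iii).** Call a factor $A$ *good* if distinct rows have inner product at most $r^{-1/4}$ in absolute value. The spherical cap bound shows that $A$ is bad with probability at most $m^2e^{-\sqrt r/2}$. By Markov's inequality, at least half of the $N$ factors are good, except with probability $2m^2e^{-\sqrt r/2}\le Ce^{-cr^{1/4}}$. Work on this event, and condition also on the Gaussian vectors that multiply bad factors.

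The function $x\mapsto\varphi_\tau(\sigma x)/\sigma$ is bounded and nonconstant, so infinitely many of its normalized Hermite coefficients $b_d$ are nonzero. Fix $d\ge8/\theta$ with $b_d\ne0$. For good $A$ and standard Gaussian $g$,
$$
\operatorname{Cov}\big(\varphi_\tau(\sigma Ag)\big)=\sigma^2\sum_kb_k^2(AA^T)^{\circ k}\succeq\sigma^2b_d^2(AA^T)^{\circ d}\succeq\tfrac12\sigma^2b_d^2I,
$$
where $\circ k$ denotes the entry-wise power. The first inequality is the Schur product theorem. The second is Gershgorin's theorem, since the off-diagonal entries are at most $r^{-d/4}\le m^{-2}$ in magnitude. Thus $\mathbb Ef^2\ge\sigma^2b_d^2m/8$.

Gershgorin's theorem also gives $\|A\|_{\rm op}^2\le2mr^{-1/4}$ for good $A$. So $f$ is $\sigma\sqrt{2m}\,r^{-1/8}$-Lipschitz in the remaining Gaussian vectors. Gaussian concentration and Lem. D.1 give the claim.

**Part (iv).** We first show that the characteristic function of $\nu$ satisfies
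$$
0<\hat\nu(u)=(1-\alpha)e^{-\sigma^2u^2/2}+\alpha e^{-\gamma|u|}\le e^{-\gamma_0|u|}.
$$
For $|u|\ge2\gamma_0/\sigma^2$, both exponentials obey the bound. For smaller $|u|$,
$$
\gamma_0|u|\le\tfrac\alpha2\min\{1,\gamma|u|\}\le\alpha(1-e^{-\gamma|u|})\le1-\hat\nu(u),
$$
which suffices. The entries of $z_j$ are independent with characteristic function $\hat\nu(u/N)^N$, so they obey the same bound.

For an independent standard Gaussian vector $g$ and $u>0$,
$$
\mathbb Ee^{-u^2\|Pz_j\|^2/2}=\mathbb Ee^{\mathrm iu\langle Pg,z_j\rangle}\le\mathbb Ee^{-\gamma_0u\|Pg\|_1}.
$$
Integrating over $u>0$ gives $\mathbb E\|Pz_j\|^{-1}\le\gamma_0^{-1}\mathbb E\|Pg\|_1^{-1}$.

Let $k=\operatorname{rank}P\ge m/2\ge16$. Hölder's inequality gives $\|x\|_2^3\le\|x\|_1\|x\|_4^2$. By Cauchy–Schwarz,
$$
\mathbb E\|Pg\|_1^{-1}\le\big(\mathbb E\|Pg\|_4^4\cdot\mathbb E\|Pg\|_2^{-6}\big)^{1/2}\le\Big(\frac{3k}{(k-2)(k-4)(k-6)}\Big)^{1/2}\le\frac Cm .
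$$
Thus $\mathbb E[1/\operatorname{dist}(z_j,\mathcal V)]\le C/(\gamma_0m)$, which implies (b) with $\delta=0$. ∎

## E Proofs for Section 5

**Proof of Thms. 5.1 and 5.2.** Insert Prop. 4.2(i) or (iii) into Thm. 3.3. The hypotheses ensure $\delta\le1/8$ and $\varepsilon\le cns\sqrt N$. Multiply the conclusion by $N$. The quantity $Ns^2$ does not depend on $N$, and $N\delta^{-2}\ge\delta^{-2}$. ∎

**Proof of Thm. 5.3.** For (i), let $\Pi$ project onto the orthogonal complement of the range of the left factor, which is $SA$ or $A$. Let $\Pi'$ project onto the kernel of $Z$. These projections are independent, and each has rank at least half the ambient dimension. Their laws are invariant under conjugation by signed permutations, so their means are multiples of the identity, and hence at least $I/2$. The noise is symmetric, so Thm. 3.1(i) applies.

For the upper bound in (ii), put $a=4\sigma\sqrt m+21\alpha\gamma m$. Bounding the Cauchy density by $\gamma/(\pi x^2)$ shows that a noise column $\xi$ satisfies
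$$
\mathbb P(\|\xi\|>a)\le m\,\mathbb E\min\{1,\xi_1^2/a^2\}\le\frac{m\sigma^2}{a^2}+\frac{4m\alpha\gamma}{\pi a}\le\frac18 .
$$
With probability at least $1/2$, at most $n/4$ columns have norm above $a$. The other columns have total squared norm at most $na^2$, so the matrix they form has at most $n/4$ singular values above $2a$. On this event $\sigma_{\lfloor n/2\rfloor+1}(\Xi)\le2a$. Apply Thm. 3.1(ii) with $s=2a$.

The lower bound is Thm. 3.3 combined with Prop. 4.2(iv). ∎

**Proof of Cor. 5.4.** The first row is Thm. 5.3. For the other rows, $\tau_C=\Theta(\sqrt n)$ and $\tau_S=\Theta(\sqrt n\log n)$, so (2) gives the upper bounds.

For large $n$, both thresholds meet the hypotheses of Thm. 5.1. Moreover,
$$
mn^2\alpha\gamma\tau/\varepsilon^2=O\big((m/\varepsilon)^4\big)=O\big(e^{4n^{1/3}}\big),
$$
while $n\alpha\gamma/\tau=\Omega(\sqrt n/\log n)$. The first branch of the minimum is therefore the smaller one, and the lower bounds follow. For larger thresholds under independent noise, repeat the argument using Prop. 4.2(ii) with $\tau'=\tau_C$ or $\tau'=\tau_S$. ∎

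**Proof of Rem. 5.5.** The noise $(\Xi',\Xi')=SA(Z,Z)$ satisfies Assump. 2.2, so (2) applies.

Let $P_Z$ project onto the row space of $Z$, and let $J=2^{-1/2}(I,I)^T$. The projection onto the row space of $(Z,Z)$ is $JP_ZJ^T$, whose mean is at most $I/2$. So Thm. 3.1(i) still applies to Muon on every objective.

For the lower bound, take $F(X^{(1)},X^{(2)})=F'(X^{(1)})+F'(X^{(2)})$. Here $F'$ is (3) in size $m\times n/2$ with gap parameter $\Delta/2$, and both halves start at its initial point. Since
$$
\operatorname{msign}(M,M)=2^{-1/2}(\operatorname{msign}M,\operatorname{msign}M),
$$
the halves remain equal, and each follows (1) on $F'$ with steps $\eta_t/\sqrt2$. Along this trajectory $\|\nabla F\|_*=\sqrt2\,\|\nabla F'\|_*$. Success on $F$ thus implies success on $F'$, and Thm. 5.1 applies with $n/2$ in place of $n$. ∎
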